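\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence guarantees for Muon: A short small-gain proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of de Oliveira,
Jatkar, Vicinansa and Sontag for the preconditioned heavy-ball method and Soft
Muon: the gradients tend to zero, and the function values converge linearly under
a Polyak--\L{}ojasiewicz inequality. The proof constructs no Lyapunov function.
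It compares the $\ell_2$ norm of the sequence of steps with that of the sequence
of momentum errors, using the triangle and Cauchy--Schwarz inequalities.
Stationarity, boundedness and the linear rate all follow from the one resulting
estimate. The argument covers every momentum parameter $\beta\in[0,1)$, every
initialization, and every learning rate
$\alpha<\frac{2\pmin}{L}\frac{1-\beta}{1+\beta}$, where $L$ is the smoothness
constant and $\pmin$ bounds the preconditioners from below. For general bounded
preconditioners this threshold cannot be raised. The same method gives the
guarantees for the Nesterov variant, Muesterov.
\end{abstract}

\section{Introduction}

Optimizers that use the matrix structure of the weights are now common in
transformer training. \emph{Muon}~\cite{jordan} averages past gradients and moves
along an approximation of the matrix sign of this average, computed by a
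Newton--Schulz iteration. Exact sign steps do not shrink near a critical point,
and analyses of that idealization typically bound averaged gradient
norms~\cite{lihong}.

De Oliveira, Jatkar, Vicinansa and Sontag~\cite{source} obtain convergence of the
whole gradient sequence for \emph{Soft Muon}, in which the sign is regularized.
They view the algorithm as a preconditioned heavy-ball method and argue in two
stages. A Lyapunov function handles preconditioners that are bounded above and
below, for $\beta<1/\sqrt2$. A separate invariance argument, for a proper
Polyak--\L{}ojasiewicz (P\L{}) objective with a unique minimizer, then bounds the
preconditioner of Soft Muon from above.

Their Lyapunov function adds a multiple of the squared momentum error to the
objective, a combination also used for Adam-type methods~\cite{guo,lrj}. Other
analyses add a kinetic energy instead, either with a restriction on how fast the
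step sizes change~\cite{barakat} or, for linear rates, with a further cross
term~\cite{mustafi}. The closest work, and the simplest earlier argument known to
us, is that of Li and Tan~\cite[Section 4]{litan}. They prove stationarity for the
finite Newton--Schulz map, for every $\beta<1$ and every smooth objective that is
bounded below. They first obtain square-summability from a one-sided sector
bound, which plays the role of a lower bound on the preconditioner, and bound the
momentum afterwards. We keep this order, and we do not claim the range $\beta<1$
or the weaker assumptions as new. Their proof still rests on a weighted Lyapunov
function, and their theorem does not address linear rates.

In this paper, we remove the Lyapunov function and the calculations that come
with it. Measured in $\ell_2$, the momentum error is at most $\beta L/(1-\beta)$
times the size of the steps, up to an initial term. Once the descent inequality
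has been summed, momentum therefore only changes the constant $L$ into
$L(1+\beta)/(1-\beta)$, and the proof ends as it does for gradient descent.
Restarting the same estimate at a later time gives the linear rate.

The tools are classical. Closing a loop between two signal norms is the
small-gain method of Zames~\cite{zames}, applied to optimization algorithms
in~\cite{hulessard,nedic}. Summing before absorbing a lag is familiar from delayed
gradient methods~\cite[Chapter 7]{bt}. The recursion for the momentum error is
standard~\cite{cutkosky,guo}, and passing from uniform square-summability to
exponential decay is the idea of Datko's theorem~\cite{datko}. Our contribution is
the short proof assembled from these ideas, together with the sharp threshold it
produces.

Complete proofs are in the appendix, and they invoke no result from the cited
works. The main theorem is proved in Sections~\ref{app:hb}--\ref{app:soft}.

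\section{Problem Setup and Preliminary Observations}

We equip $\R^{m\times n}$ with the Frobenius inner product $\ip{\cdot}{\cdot}$ and
norm $\norm{\cdot}$. Throughout, $f:\R^{m\times n}\to\R$ satisfies
$f^\star:=\inf f>-\infty$ and is \emph{$L$-smooth}, meaning that $\nabla f$ is
$L$-Lipschitz with $L>0$. Integrating the gradient along a segment gives
\begin{equation}\label{eq:smooth}
  f(x+s)\le f(x)+\ip{\nabla f(x)}{s}+\tfrac L2\norm{s}^2 .
\end{equation}
Two further properties are assumed only where they are named. We call $f$
\emph{proper} if compact sets have compact preimages, in which case its sublevel
sets are compact. It satisfies the \emph{P\L{} inequality} with constant $\mu>0$
if $\norm{\nabla f(x)}^2\ge\mu(f(x)-f^\star)$ for all $x$.

\subsection{The two iterations}

Given $\alpha>0$, $\beta\in[0,1)$ and $x_0,H_0\in\R^{m\times n}$, the
\emph{preconditioned heavy-ball} iteration is
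\begin{equation}\label{eq:hb}
  H_k=\beta H_{k-1}+(1-\beta)\nabla f(x_{k-1}),\qquad
  x_k=x_{k-1}-\alpha P_k^{-1}H_k,\qquad k\ge1.
\end{equation}
The matrices $P_k\in\R^{m\times m}$ are symmetric positive definite and may depend
on the trajectory in any way. \emph{Soft Muon}, with regularizer $\eps>0$, is the
case
\begin{equation}\label{eq:soft}
  P_k=(H_kH_k^\top+\eps^2I)^{1/2}.
\end{equation}
Its direction $P_k^{-1}H_k$ is obtained from $H_k$ by replacing each singular
value $\sigma$ with $\sigma/\sqrt{\sigma^2+\eps^2}$. For $k\ge0$, we denote the
gradient, the step and the momentum error by
\[
  g_k:=\nabla f(x_k),\qquad s_k:=x_{k+1}-x_k,\qquad
  e_k:=H_{k+1}-g_k=\beta(H_k-g_k).
\]
In these variables, the two equations of \eqref{eq:hb} give
\begin{equation}\label{eq:loop}
  e_{k+1}=\beta(e_k+g_k-g_{k+1}),\qquad
  g_k=-\tfrac1\alpha P_{k+1}s_k-e_k .
\end{equation}

\subsection{Why no Lyapunov function?}

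The identities \eqref{eq:loop} form a feedback loop. Steps change the gradient and
so create momentum error, and this error costs up to $\norm{e_k}\norm{s_k}$ of the
decrease in $f$. The earlier proofs balance the two effects at every iteration.
To do so they square the error recursion, split the cross terms into squares,
choose a weight for the error, and check the signs of the resulting coefficients.

We balance the two effects only over the whole run. The error recursion is used
without squaring, and no auxiliary constant has to be chosen.
Table~\ref{tab:compare} shows which steps disappear.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & de Oliveira et al.~\cite{source} & Li and Tan~\cite{litan} & This paper\\
\midrule
Weighted Lyapunov function & yes & yes & no\\
Cross terms split into squares & yes & yes & no\\
Sign condition on $\alpha$ & cubic & quadratic & linear\\
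Momentum bounded through & an invariant compact set & a gradient bound & $s_k\to0$\\
Linear rate under P\L{} & yes & not stated & yes\\
\bottomrule
\end{tabular}
\caption{Ingredients of the three proofs. The theorem of~\cite{litan} is stated
for the Newton--Schulz map.}
\label{tab:compare}
\end{table}

\section{A small-gain bound for the preconditioned heavy-ball}\label{sec:hb}

We begin with general preconditioners. The first part of the following result
needs no upper bound on them.

\begin{theorem}\label{thm:hb}
Consider \eqref{eq:hb} from any initial condition, with $P_k\succeq\pmin I$ for
all $k$ and some $\pmin>0$. Let $\beta\in[0,1)$ and
\begin{equation}\label{eq:threshold}
  0<\alpha<\alpha^\star(\beta):=\frac{2\pmin}{L}\,\frac{1-\beta}{1+\beta}.
\end{equation}
Then $\{f(x_k)\}$ is bounded and, for a constant $K\ge1$ depending only on
$\alpha,\beta,L,\pmin$,
\begin{equation}\label{eq:sum}
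  \sum_{k\ge0}\bigl(\norm{s_k}^2+\norm{e_k}^2\bigr)
  \le K\bigl(f(x_0)-f^\star+\norm{e_0}^2\bigr).
\end{equation}
If also $P_k\preceq\pmax I$ for all $k$ and some $\pmax<\infty$, then
$\lim_{k\to\infty}\norm{\nabla f(x_k)}=0$.
\end{theorem}

Under the P\L{} inequality, the right side of \eqref{eq:sum} is at most a multiple
of the first term of the series. The same holds for every tail of the series,
which forces geometric decay.

\begin{corollary}\label{cor:pl}
Assume all hypotheses of Theorem~\ref{thm:hb}, including $P_k\preceq\pmax I$, and
the P\L{} inequality. Then there are $C>0$ and $\rho\in(0,1)$ with
$f(x_k)-f^\star\le C\rho^k$ for all $k$, and $x_k$ converges to a minimizer
of $f$.
\end{corollary}

These statements contain Theorem 1 and Corollary 1 of~\cite{source}. They also
cover the parameters produced by the proof there, which satisfy $\beta<1/\sqrt2$
and $\alpha<(\pmin/L)\sqrt{(1-2\beta^2)/8}$. Indeed, this bound is less than
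$(1-\beta)\pmin/L$, which is less than $\alpha^\star(\beta)$. The condition
in~\cite{litan}, with their sector constant written as $\pmin$, is
$\alpha\le(1-\beta)\pmin/(4L)$.

\subsection{Why Soft Muon needs no invariance argument}

The preconditioner \eqref{eq:soft} satisfies $P_k\succeq\eps I$, so
\eqref{eq:sum} applies at once and the steps tend to zero. A Soft Muon step is
small only when the momentum is small. Hence $P_k\to\eps I$, and the upper bound
follows. Since \eqref{eq:threshold} does not involve $\pmax$, the reasoning is not
circular.

\begin{theorem}\label{thm:soft}
Consider Soft Muon \eqref{eq:hb}--\eqref{eq:soft} from any initial condition, with
$\beta\in[0,1)$ and $0<\alpha<\frac{2\eps}{L}\frac{1-\beta}{1+\beta}$. Then:
\begin{enumerate}
\item[(i)] $H_k\to0$ and $\lim_{k\to\infty}\norm{\nabla f(x_k)}=0$;
\item[(ii)] if $f$ is proper, then $\{x_k\}$ is bounded;
\item[(iii)] if $f$ satisfies the P\L{} inequality, then $x_k$ converges to a
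minimizer, and $f(x_k)-f^\star\le C\rho^k$ for some $C>0$, $\rho\in(0,1)$ and
all $k$.
\end{enumerate}
\end{theorem}

This contains Theorem 2 and Corollary 2 of~\cite{source}, as well as their linear
rate for Soft Muon. The admissible learning rates depend on neither the dimension
nor the initial condition, although $C$ and $\rho$ may depend on the latter.

\section{The Nesterov-based variant}

The same method applies to the second algorithm of~\cite{source}. Given $x_{-1}$
and $x_0$, the \emph{preconditioned Nesterov} iteration is
\begin{equation}\label{eq:nest}
  y_k=x_k+\beta(x_k-x_{k-1}),\qquad
  x_{k+1}=y_k-\alpha P_k^{-1}G_k,\qquad G_k:=\nabla f(y_k),\quad k\ge0.
\end{equation}
Here momentum is applied after preconditioning, and our parameter range involves
both bounds on $P_k$.

\begin{theorem}\label{thm:nest}
Consider \eqref{eq:nest} from any initial condition, with
$0\prec\pmin I\preceq P_k\preceq\pmax I$ for all $k$ and
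\begin{equation}\label{eq:nestrange}
  0\le\beta<\frac{\pmin}{\pmin+\pmax},\qquad
  0<\alpha<\frac{2(1-\beta)}{L}\bigl((1-\beta)\pmin-\beta\pmax\bigr).
\end{equation}
Then $\nabla f(y_k)\to0$ and $y_k-x_k\to0$. Under the P\L{} inequality, $x_k$
converges to a minimizer, and $f(x_k)-f^\star\le C\rho^k$ for some $C>0$,
$\rho\in(0,1)$ and all $k$.
\end{theorem}

\subsection{Application to Muesterov}

\emph{Muesterov} is \eqref{eq:nest} with $P_k=(G_kG_k^\top+\eps^2I)^{1/2}$ and
$x_{-1}=x_0$. The estimate behind Theorem~\ref{thm:nest} keeps $y_k$ in the
initial sublevel set, where the gradient is bounded.

\begin{corollary}\label{cor:muesterov}
Let $\alpha,\beta$ satisfy \eqref{eq:nestrange} with $\pmin=\eps$ and
$\pmax=\sqrt{\eps^2+2L(f(x_0)-f^\star)}$. Then the conclusions of
Theorem~\ref{thm:nest} hold for Muesterov. If $f$ is proper or satisfies the P\L{}
inequality, then $\{x_k\}$ and $\{y_k\}$ are bounded.
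\end{corollary}

These two results contain Theorems 3 and 4 and Corollaries 3 and 4
of~\cite{source}.

\section{Sharpness through a synthetic example}

The short proof of Theorem~\ref{thm:hb} loses nothing in the learning rate. To
see this, we let the iterates travel slowly around a circle while the
preconditioner turns with them. Circular orbits were used for the
unpreconditioned heavy-ball method by Goujaud, Taylor and
Dieuleveut~\cite{goujaud}.

\begin{proposition}\label{prop:sharp}
Let $f(x)=\frac L2\norm{x}^2$ on $\R^2$, $\pmin>0$, $\beta\in[0,1)$ and
$\alpha>\alpha^\star(\beta)$. There are $\pmax<\infty$, matrices
$\pmin I\preceq P_k\preceq\pmax I$ and an initial condition for which
\eqref{eq:hb} has $\norm{\nabla f(x_k)}=L$ for all $k$.
\end{proposition}

Thus no larger threshold independent of $\pmax$ is possible in
Theorem~\ref{thm:hb}. We make no optimality claim for the particular
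preconditioner \eqref{eq:soft}.

\section{Conclusion}

We derived the convergence guarantees of~\cite{source} by comparing the $\ell_2$
norms of two sequences. For the heavy-ball method this gives stationarity, the
linear rate and the sharp general learning-rate threshold, and the boundedness of
Soft Muon becomes a consequence of the same estimate. As in~\cite{source}, the
results concern exact gradients and the soft-sign model of Muon. For the
Newton--Schulz map itself and for stochastic gradients, we refer to~\cite{litan}.

\begin{thebibliography}{99}\small

\bibitem{barakat} A.~Barakat and P.~Bianchi.
Convergence rates of a momentum algorithm with bounded adaptive step size for
nonconvex optimization. In \emph{ACML}, 2020. arXiv:1911.07596.

\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Parallel and Distributed Computation: Numerical Methods}.
Prentice-Hall, 1989.

\bibitem{cutkosky} A.~Cutkosky and H.~Mehta.
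Momentum improves normalized SGD. In \emph{ICML}, 2020.

\bibitem{datko} R.~Datko.
Extending a theorem of A.~M. Liapunov to Hilbert space.
\emph{J. Math. Anal. Appl.}, 32:610--616, 1970.

\bibitem{source} A.~C.~B. de Oliveira, D.~D. Jatkar, G.~S. Vicinansa, and
E.~D. Sontag. Convergence guarantees for Muon: New parameter regimes and
generalizations. arXiv:2609.30546, 2026.

\bibitem{goujaud} B.~Goujaud, A.~Taylor, and A.~Dieuleveut.
Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem{guo} Z.~Guo, Y.~Xu, W.~Yin, R.~Jin, and T.~Yang.
A novel convergence analysis for algorithms of the Adam family.
arXiv:2112.03459, 2021.

\bibitem{hulessard} B.~Hu and L.~Lessard.
Control interpretations for first-order optimization methods.
arXiv:1703.01670, 2017.

\bibitem{jordan} K.~Jordan et al.
Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

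\bibitem{lrj} H.~Li, A.~Rakhlin, and A.~Jadbabaie.
Convergence of Adam under relaxed assumptions. arXiv:2304.13972, 2023.

\bibitem{lihong} J.~Li and M.~Hong.
A note on the convergence of Muon. arXiv:2502.02900, 2025.

\bibitem{litan} P.~Li and V.~Y.~F. Tan.
Last-iterate stationarity of Muon with finitely many Newton-Schulz iterations.
arXiv:2610.34158, 2026.

\bibitem{mustafi} A.~Mustafi, S.~Mukherjee, and B.~K. Sriperumbudur.
Move on Muon: A Hamiltonian probability gradient flow perspective of Muon
optimizer. arXiv:2605.23871, 2026.

\bibitem{nedic} A.~Nedi\'c, A.~Olshevsky, and W.~Shi.
Achieving geometric convergence for distributed optimization over time-varying
graphs. \emph{SIAM J. Optim.}, 27(4):2597--2633, 2017.

\bibitem{zames} G.~Zames.
On the input-output stability of time-varying nonlinear feedback systems, Part I.
\emph{IEEE Trans. Automat. Control}, 11(2):228--238, 1966.

\end{thebibliography}

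\appendix
\section{Proofs of the results}

\subsection{Proof of Theorem~\ref{thm:hb}}\label{app:hb}

\paragraph{Statement.} If $P_k\succeq\pmin I$ and $0<\alpha<\alpha^\star(\beta)$,
then $\{f(x_k)\}$ is bounded and \eqref{eq:sum} holds. If also
$P_k\preceq\pmax I$, then $g_k\to0$.

\begin{proof}
The first identity in \eqref{eq:loop} with the Lipschitz bound, and the second
with \eqref{eq:smooth}, give
\begin{align*}
  \norm{e_{k+1}}&\le\beta\norm{e_k}+\beta L\norm{s_k},\\
  f(x_{k+1})-f(x_k)&\le-\Bigl(\frac{\pmin}{\alpha}-\frac L2\Bigr)\norm{s_k}^2
     +\norm{e_k}\norm{s_k}.
\end{align*}
Fix $N\ge1$, and let $S$ and $E$ be the Euclidean norms of the vectors
$(\norm{s_k})_{0\le k<N}$ and $(\norm{e_k})_{0\le k<N}$. Apply the triangle
inequality in $\R^N$ to the first line. Sum the second line over $k<N$ and apply
Cauchy--Schwarz. This gives
\begin{equation}\label{eq:two}
  E\le\norm{e_0}+\beta E+\beta LS,\qquad
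  f(x_N)-f(x_0)\le-\Bigl(\frac{\pmin}{\alpha}-\frac L2\Bigr)S^2+ES.
\end{equation}
Eliminating $E$, we obtain
\begin{equation}\label{eq:key}
  f(x_N)-f(x_0)\le-\gamma S^2+bS,\qquad
  \gamma:=\frac{\pmin}{\alpha}-\frac L2\,\frac{1+\beta}{1-\beta},\qquad
  b:=\frac{\norm{e_0}}{1-\beta},
\end{equation}
and \eqref{eq:threshold} says exactly that $\gamma>0$.

The right side of \eqref{eq:key} is at most $b^2/(4\gamma)$, so $\{f(x_N)\}$ is
bounded. The left side is at least $f^\star-f(x_0)$, so
\[
  S\le\frac b\gamma+\sqrt{\frac{f(x_0)-f^\star}{\gamma}},
  \qquad\text{while}\qquad E\le b+\frac{\beta L}{1-\beta}\,S
  \quad\text{by \eqref{eq:two}}.
\]
These bounds are uniform in $N$, and squaring them gives \eqref{eq:sum}. In
particular $s_k\to0$ and $e_k\to0$. If $P_k\preceq\pmax I$, then \eqref{eq:loop}
yields $\norm{g_k}\le(\pmax/\alpha)\norm{s_k}+\norm{e_k}\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pl}}\label{app:pl}

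\paragraph{Statement.} Under both bounds on $P_k$, condition
\eqref{eq:threshold} and the P\L{} inequality, $f(x_k)-f^\star\le C\rho^k$ and
$x_k$ converges to a minimizer.

\begin{proof}
Put $a_k:=\norm{s_k}^2+\norm{e_k}^2$ and $T_j:=\sum_{k\ge j}a_k<\infty$. By the
P\L{} inequality and \eqref{eq:loop},
\[
  f(x_j)-f^\star\le\norm{g_j}^2/\mu\le c\,a_j,\qquad
  c:=(1+\pmax^2/\alpha^2)/\mu .
\]
Apply \eqref{eq:sum} to the trajectory that starts at $(x_j,H_j)$. With
$M:=K(c+1)>1$, we get
\[
  T_j\le Ma_j=M(T_j-T_{j+1}),\qquad\text{that is,}\qquad
  T_{j+1}\le\rho T_j,\quad\rho:=1-1/M .
\]
Hence $a_j\le T_0\rho^j$ and $f(x_j)-f^\star\le cT_0\rho^j$. Moreover
$\sum_j\norm{s_j}\le\sum_j\sqrt{a_j}<\infty$, so $x_j$ converges, and $f$ equals
$f^\star$ at the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soft}}\label{app:soft}

\paragraph{Statement.} If $0<\alpha<\frac{2\eps}{L}\frac{1-\beta}{1+\beta}$, then
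Soft Muon has $H_k\to0$ and $g_k\to0$. Its iterates are bounded if $f$ is proper,
and the conclusions of Corollary~\ref{cor:pl} hold under the P\L{} inequality.

\begin{proof}
Since $P_k\succeq\eps I$, the first part of Theorem~\ref{thm:hb} shows that
$\{f(x_k)\}$ is bounded, which proves (ii), and that $s_k\to0$. The largest
singular value $\sigma_k$ of $H_k$ satisfies
\[
  \frac{\alpha\sigma_k}{\sqrt{\sigma_k^2+\eps^2}}\le\norm{s_{k-1}}\to0,
\]
so $\sigma_k\to0$. Thus $H_k\to0$ and $P_k\to\eps I$. In particular $\{P_k\}$ is
bounded, so the last part of Theorem~\ref{thm:hb} gives (i) and
Corollary~\ref{cor:pl} gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nest}}

\paragraph{Statement.} If $\pmin I\preceq P_k\preceq\pmax I$ and
\eqref{eq:nestrange} holds, then \eqref{eq:nest} has $G_k\to0$ and $y_k-x_k\to0$.
Under the P\L{} inequality, $f(x_k)-f^\star\le C\rho^k$ and $x_k$ converges to a
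minimizer.

\begin{proof}
Put $u_k:=x_{k+1}-y_k$ and $v_k:=y_k-x_k$. Then
\[
  v_{k+1}=\beta(v_k+u_k),\qquad y_{k+1}-y_k=u_k+v_{k+1},\qquad
  G_k=-\tfrac1\alpha P_ku_k .
\]
Let $U$ and $V$ be the Euclidean norms of $(\norm{u_k})_{0\le k<N}$ and
$(\norm{v_{k+1}})_{0\le k<N}$. Apply the triangle inequality to the first
identity, and sum \eqref{eq:smooth} along $y_0,\dots,y_N$. As in \eqref{eq:two},
\[
  V\le\beta(\norm{v_0}+V+U),\qquad
  f(y_N)-f(y_0)\le-\frac{\pmin}{\alpha}U^2+\frac{\pmax}{\alpha}UV
   +\frac L2(U+V)^2 .
\]
Thus $V\le r+\beta U/(1-\beta)$ with $r:=\beta\norm{v_0}/(1-\beta)$, and
eliminating $V$ gives
\begin{equation}\label{eq:nestkey}
  f(y_N)-f(y_0)\le-\gamma'U^2
   +\Bigl(\frac{\pmax}{\alpha}+\frac{L}{1-\beta}\Bigr)rU+\frac L2r^2,
\end{equation}
where, by \eqref{eq:nestrange},
\[
  \gamma':=\frac{(1-\beta)\pmin-\beta\pmax}{\alpha(1-\beta)}
   -\frac{L}{2(1-\beta)^2}>0 .
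\]
Since $f(y_N)\ge f^\star$, it follows that $U$, and then $V$, is at most a
constant times $\sqrt{f(y_0)-f^\star}+\norm{v_0}$. The constant depends on neither
$N$ nor the initial condition. Starting at any time $j$ and writing
$a_k:=\norm{u_k}^2+\norm{v_k}^2$, we therefore have, for a fixed $K'\ge1$,
\[
  \sum_{k\ge j}a_k\le K'\bigl(f(y_j)-f^\star+\norm{v_j}^2\bigr).
\]
Hence $v_k\to0$ and $\norm{G_k}\le(\pmax/\alpha)\norm{u_k}\to0$.

Under the P\L{} inequality, $f(y_j)-f^\star\le\pmax^2\norm{u_j}^2/(\mu\alpha^2)$.
So $\sum_{k\ge j}a_k\le M'a_j$ for a constant $M'>1$, and $a_j$ decays
geometrically as in Section~\ref{app:pl}. So does
\[
  f(x_j)-f^\star\le\frac1\mu\norm{\nabla f(x_j)}^2
  \le\frac1\mu\Bigl(\frac{\pmax}{\alpha}\norm{u_j}+L\norm{v_j}\Bigr)^2 .
\]
Finally, the increments $x_{j+1}-x_j=u_j+v_j$ are absolutely summable, so $x_j$
converges to a minimizer.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:muesterov}}

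\paragraph{Statement.} Theorem~\ref{thm:nest} applies to Muesterov with
$\pmin=\eps$ and $\pmax=\sqrt{\eps^2+2L(f(x_0)-f^\star)}$. The iterates are
bounded if $f$ is proper or satisfies the P\L{} inequality.

\begin{proof}
Taking $s=-\nabla f(x)/L$ in \eqref{eq:smooth} gives
$\norm{\nabla f(x)}^2\le2L(f(x)-f^\star)$. Therefore $f(y_k)\le f(x_0)$ implies
$\pmin I\preceq P_k\preceq\pmax I$. Here $y_0=x_0$ and $r=0$, and
\eqref{eq:nestkey} uses the bounds on $P_k$ only for $k<N$. So if
$f(y_k)\le f(x_0)$ for all $k<N$, then $f(y_N)\le f(x_0)$. By induction the bounds
on $P_k$ hold for all $k$, and Theorem~\ref{thm:nest} applies. If $f$ is proper,
$\{y_k\}$ lies in a compact sublevel set. Under the P\L{} inequality, $\{x_k\}$
converges. In either case both sequences are bounded, since $y_k-x_k\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\paragraph{Statement.} For $f(x)=\frac L2\norm{x}^2$ on $\R^2$ and
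$\alpha>\alpha^\star(\beta)$, some trajectory of \eqref{eq:hb} with bounded
$P_k\succeq\pmin I$ has $\norm{\nabla f(x_k)}=L$ for all $k$.

\begin{proof}
Identify $\R^2$ with $\mathbb C$. For $|z|=1$ and $z\ne1$, set
\[
  x_k:=z^k,\qquad H_k:=\frac{(1-\beta)L}{z-\beta}\,z^k .
\]
Then $\norm{\nabla f(x_k)}=L$, and the first equation of \eqref{eq:hb} holds. The
second requires $P_ks_{k-1}=-\alpha H_k$. Since $s_{k-1}=(z-1)z^{k-1}$, we have
$-\alpha H_k=ws_{k-1}$, where
\[
  w=\xi+i\eta:=\alpha L\Bigl(\frac{\beta}{z-\beta}-\frac1{z-1}\Bigr).
\]
The real part of $1/(z-1)$ is $-1/2$. Hence, as $z\to1$,
\[
  \xi\to\alpha L\Bigl(\frac{\beta}{1-\beta}+\frac12\Bigr)
  =\frac{\alpha}{\alpha^\star(\beta)}\,\pmin>\pmin .
\]
Fix $z$ with $\xi>\pmin$. In the orthonormal basis
$(s_{k-1},\,is_{k-1})/|s_{k-1}|$, define
\[
  P_k:=\begin{pmatrix}\xi&\eta\\ \eta&\pmin+\eta^2/(\xi-\pmin)\end{pmatrix}.
\]
Then $P_ks_{k-1}=ws_{k-1}$, as required. The eigenvalues of $P_k$ are $\pmin$ and
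$\pmax:=\xi+\eta^2/(\xi-\pmin)>\pmin$, for every $k$.
\end{proof}

\end{document}
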